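# Unique Solutions of Semidefinite Extremal Problems and Exact Gamma Integrals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $L$ be a linear space of real symmetric matrices containing a positive definite matrix. The problem of minimizing $\operatorname{tr}AX$ over $X\in L$, subject to $S+X\geqslant0$, is shown to have a unique solution for all $S$ and all positive definite $A$ if and only if the Wishart–Siegel integral over the positive cone of $L$ factorizes as it does in the classical case. The integral is then evaluated as a product of gamma functions. These spaces are also exactly the linear Gaussian concentration models in which the ratio of the estimated to the true generalized variance has a parameter-free distribution. That distribution is found explicitly.

## 1. INTRODUCTION

Let $L$ be an $m$-dimensional linear space of real symmetric $n\times n$ matrices. Throughout, $L$ is assumed to contain a positive definite matrix. Consider the problem

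$$\text{(LP)}\qquad \underset{X\in L}{\text{minimize}}\ \operatorname{tr}AX\quad\text{subject to}\quad S+X\geqslant0 .$$

Shapiro [15, Theorem 5.1] proved that for block-diagonal patterns and $A>0$ the solution is always unique. He noted that uniqueness can fail in general. We show that the spaces for which it never fails are exactly those which have the closed-form distribution theory of classical multivariate analysis.

Put $\langle A,X\rangle=\operatorname{tr}AX$. Let $\mathscr P$ be the orthogonal projection onto $L$, and let $dX$ be Euclidean measure on $L$. Let $K$ be the cone of positive definite matrices in $L$, and let

$$C=\{A\in L:\langle A,E\rangle>0\text{ for all nonzero }E\in\bar K\}.$$

For $A\in C$ the function $\langle A,X\rangle-\log\det X$ has a unique minimizer $\Psi(A)\in K$. The map $\Psi:C\to K$ is the analytic inverse of $G(X)=\mathscr P(X^{-1})$. In particular, $C$ is the projection of the positive definite cone.

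Let $h(X)$ be the determinant of the quadratic form $H_X(Y)=\operatorname{tr}(X^{-1}Y)^2$ on $L$. For $A\in C$ define

$$\Phi(A)=\det\Psi(A),\qquad g(A)=h(\Psi(A))^{-1/2},\qquad J_s(A)=\int_K(\det X)^se^{-\langle A,X\rangle}\,dX .$$

Given $N\geqslant n$ independent centered Gaussian vectors with covariance matrix $X^{-1}$, $X\in K$, let $\hat X\in K$ be the maximum likelihood estimate of $X$.

**THEOREM 1.1.** *The following conditions are equivalent.*

(a) *For every symmetric $S$ and every $A>0$, Problem* (LP) *has exactly one solution.*

(b) *The range of every nonzero $D\in L$ contains the range of a nonzero $E\in\bar K$.*

(c) *There are positive functions $\gamma,\Phi_1,g_1$ with $J_s(A)=\gamma(s)\Phi_1(A)^sg_1(A)$ for all $s>0$ and $A\in C$.*

(d) *For some $N\geqslant n$, the distribution of $\det X/\det\hat X$ does not depend on $X\in K$.*

*When they hold, there are integers $n_j\geqslant1$ and $m_j\geqslant0$, $j=1,\dots,p$, with $\sum n_j=n$ and $\sum(1+m_j)=m$, such that for $s>0$*

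$$J_s(A)=(2\pi)^{(m-p)/2}\prod_{j=1}^p\frac{\Gamma(n_js+1+m_j/2)}{n_j^{\,n_js+(1+m_j)/2}}\;\Phi(A)^sg(A).\tag{1.1}$$

*Moreover, for every $N\geqslant n$,*

$$\frac{\det X}{\det\hat X}\ \overset{d}{=}\ \prod_{j=1}^p\left(\frac{\chi^2_{n_jN-m_j}}{n_jN}\right)^{n_j},\tag{1.2}$$

*where the chi-square variables are independent.*

For the space of all symmetric matrices, (1.1) is the Wishart–Siegel integral [16] and (1.2) is due to Wilks [17]. Product formulas are also known for relative invariants of homogeneous cones [9] and for chordal patterns [14]. The closest earlier work is that of Chojecki, Graczyk, Ishi, and Kołodziejek [5], who evaluate $J_s$ on their Block-Cholesky spaces. These are sufficient conditions, and they rest on triangular changes of variables. Theorem 1.1 gives a necessary and sufficient condition and assumes no triangular structure.

One step of the proof is the rationality of $\Psi$, the property called maximum likelihood degree one in [2]. Etingof, Kazhdan, and Polishchuk [7] showed, for additive phases, that rationality of a Legendre transform is necessary for a Fourier transform to be elementary. The main work here goes in the opposite direction, from a rational critical point to an exact integral.

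The paper is arranged as follows. Section 2 treats uniqueness. Section 3 proves a duality between $J_s$ and the Riesz distributions and deduces rationality. Section 4 proves (1.1). Section 5 contains the statistical statements and examples.

We write $\nu(D)$ for the number of negative eigenvalues of $D$. Conditions (a)–(d) are invariant under congruence, so we may assume $I\in L$ when convenient. "Generic" means outside a proper algebraic subset. We shall use the relations

$$\log\Phi(A)=n+\max_{X\in K}\{\log\det X-\langle A,X\rangle\},\qquad\Psi=-\nabla\log\Phi.\tag{1.3}$$

## 2. UNIQUENESS AND PIVOTS

If $D\neq0$ violates (b) and $Q$ is the orthogonal projector onto $\ker D$, then

$$\mathscr P(Q)\in C.\tag{2.1}$$

The first result is a form of the familiar connection between uniqueness and nondegeneracy (cf. [1]).

**THEOREM 2.1.** *Conditions* (a) *and* (b) *are equivalent.*

*Proof.* For $A>0$ a solution $X_1$ exists by compactness, and the Slater condition holds. The optimality conditions of [15, Theorem 2.2], whose proof applies to any subspace, give $B\geqslant0$ with $\mathscr P(B)=\mathscr P(A)$ and $(S+X_1)B=0$. Any other solution $X_2$ also satisfies $(S+X_2)B=0$. If (b) holds and $E$ corresponds to $D=X_1-X_2\ne0$, then $\langle A,E\rangle=\langle B,E\rangle=0$, which is impossible.

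If $D$ violates (b), use (2.1) to choose $A>0$ with $\mathscr P(A)=\mathscr P(Q)$, and put $S=I-Q$. Every feasible $X$ has $\langle A,X\rangle=\langle Q,S+X\rangle\geqslant0$. All small multiples of $D$ are feasible and attain the value zero. ∎

**LEMMA 2.1.** *Condition* (b) *holds iff for every $D\in L\setminus\bar K$ there is a nonzero $E\in\bar K$ such that*

$$\nu(D-tE)=\nu(D)\quad\text{for all }t\geqslant0.\tag{2.2}$$

*Proof.* Assume (b). Among the matrices $D'\in D-\bar K$ with $\nu(D')=\nu(D)$, choose one of least rank, and let $E$ correspond to $D'$. If $D'-tE$ became singular on the range of $D'$ for some $t>0$, the first such $t$ would lower the rank without changing $\nu$. Hence $\nu(D'-tE)=\nu(D)$ for all $t\geqslant0$. Now (2.2) follows from $D'-tE\leqslant D-tE\leqslant D$.

Conversely, suppose that $Dz=0$ and $Ez\neq0$. Then $D-E$ is negative definite on the span of $z$ and the negative eigenspaces of $D$. Thus (2.2) forces $\ker D\subset\ker E$. For $D\in\bar K$ take $E=D$. ∎

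Call a nonzero $E\in\bar K$ a *pivot* if $EX^{-1}E\in\mathbb RE$ for every invertible $X\in L$.

**LEMMA 2.2.** (i) *A space satisfying* (b) *has a pivot.* (ii) *A limit of $m$-dimensional spaces satisfying* (b) *also satisfies* (b), *provided that it contains a positive definite matrix.*

*Proof.* (i) Let $E\in\bar K$ have the least positive rank $r$, and let $X\in K$. If the nonzero eigenvalues of $X^{-1}E$ were not all equal, some $D=X-tE$ would have $0<\nu(D)<r$. The matrix supplied by (2.2) has rank at most $\nu(D)$, a contradiction. So $EX^{-1}E\in\mathbb RE$ on $K$, and hence for all invertible $X\in L$.

(ii) Normalize $\operatorname{tr}E=1$. Since $\nu$ is lower semicontinuous, and is locally constant at invertible matrices, (2.2) passes to the limit for invertible $D$. For singular $D$, apply the same argument to $D+\epsilon X$ with $X\in K$ and $\epsilon\downarrow0$. ∎

Given a pivot $E$ of rank $r$ and $X\in K$, a congruence and a scaling of $E$ give

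$$X=I,\qquad E=\operatorname{diag}(I_r,0).\tag{2.3}$$

Differentiating the pivot condition at $I$ shows that the block $Y_{11}$ of every $Y\in L$ is then a multiple of $I_r$.

## 3. DUALITY

For a test function $\varphi$ on $L$ put $\hat\varphi(Z)=\int\varphi(A)e^{-\langle A,Z\rangle}dA$. The Riesz distribution $R_\alpha$ is defined by

$$\langle R_\alpha,\varphi\rangle=(2\pi)^{-m}\int_L\det(X+iY)^{-\alpha}\,\hat\varphi(-X-iY)\,dY,\qquad X\in K.\tag{3.1}$$

Powers are defined through the principal logarithms of the eigenvalues. This distribution is independent of $X$, entire in $\alpha$, real for real $\alpha$, and supported in $\bar C$. Its Laplace transform is $(\det X)^{-\alpha}$ (see [8], [3]). Since

$$|\det(X+iY)|\geqslant(1+H_X(Y))^{1/2}\det X,\tag{3.2}$$

$R_\alpha$ is a function of class $C^k$ when $\alpha>m+k$.

The next lemma deforms the contour in (3.1), in the spirit of the theory of lacunas [3].

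**LEMMA 3.1.** *Assume* (b). *There are real numbers $d_0,\dots,d_n$ such that, on $C$ and for $\operatorname{Re}s\geqslant0$,*

$$R_{-s}=c(s)J_s,\qquad c(s)=(2\pi i)^{-m}\sum_{\nu=0}^nd_\nu e^{-i\pi s(n-2\nu)}.\tag{3.3}$$

*Moreover, $c(-s)=(-1)^mc(s)$.*

*Proof.* Let $M$ be the set of invertible matrices in $\bar K+iL$. A matrix $P+iD$ with $P\in\bar K$ belongs to $M$ iff $\ker P\cap\ker D=0$.

Consider the map $P+iD\mapsto D$ on $M$. Its fiber over $0$ is $K$. For $D\neq0$, take $E$ from (b). Since $E$ vanishes on $\ker D$, a line parallel to $E$ either misses the fiber over $D$ or meets it in a closed half-line.

A closed half-line has zero cohomology with compact supports. By proper base change [12], a locally compact space mapped with such acyclic fibers is acyclic in the same sense. We apply this first to each fiber over $D\ne0$, and then to $M\setminus K$. It follows that the real Borel–Moore homology of $M$ in degree $m$ is generated by $K$.

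Let $O_\nu$ be the set of invertible $D\in L$ with $\nu(D)=\nu$. Then $iO_\nu$ is a closed oriented $m$-manifold in $M$. By semialgebraic triangulation, $iO_\nu-d_\nu K$ bounds a semialgebraic chain in $M$ for some real $d_\nu$.

Let $\varphi$ have compact support in $C$, and let $\operatorname{Re}s>1$. The form $(\det Z)^s\hat\varphi(Z)\,dZ$ is closed near $M$ and decreases rapidly at infinity on $M$. Apply Stokes' formula for semialgebraic chains [10], with smooth cutoffs at infinity and at $|\det Z|\approx\epsilon$. Such chains have polynomial volume growth, so the first cutoff can be removed. The second contributes $O(\epsilon^{\operatorname{Re}s-1})$. We obtain

$$i^me^{i\pi s(n-2\nu)/2}\int_{O_\nu}|\det D|^s\hat\varphi(iD)\,dD=d_\nu\langle J_s,\varphi\rangle.$$

Letting $X\to0$ in (3.1) and putting $Y=-D$ gives (3.3) for $\operatorname{Re}s>1$. It extends to $\operatorname{Re}s\geqslant0$ by analyticity and continuity. The last assertion holds because $c(s)$ is real for $s>0$. ∎

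The product in the following lemma is analogous to a twisted period relation [4].

**LEMMA 3.2.** *Assume* (b). *For test functions $\varphi,\psi$ on $C$, the function*

$$F(s)=\langle J_s,\psi\Phi^{-s}\rangle\,\langle R_s,\varphi\Phi^s\rangle,\qquad\operatorname{Re}s\geqslant0,$$

*is a polynomial of degree at most $2m$.*

*Proof.* For $\operatorname{Re}s\leqslant0$ put

$$F(s)=(-1)^m\langle R_{-s},\psi\Phi^{-s}\rangle\langle J_{-s},\varphi\Phi^s\rangle.$$

By Lemma 3.1 the two definitions agree on the imaginary axis, so $F$ is entire.

The arithmetic-geometric mean inequality gives $\det X\leqslant\Phi(A)(\langle A,X\rangle/n)^n$ on $K$. Integrating along rays, we get

$$J_s\Phi^{-s}=O\big(|\Gamma(ns+m)\,n^{-ns}|\big),\qquad\operatorname{Re}s\geqslant0,\tag{3.4}$$

locally uniformly on $C$. For real $s\geqslant m+1$, evaluate $R_s(A)$ on the contour $s\Psi(A)+iL$. By (3.2),

$$R_s\Phi^s=O\big(s^m(e/s)^{ns}\big).$$

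Stirling's formula now gives $F(s)=O(|s|^{2m})$ on the real axis. The same bound holds on the imaginary axis, by (3.3), (3.4), and $c(i\sigma)=O(e^{\pi n|\sigma|})$.

Finally, (3.1) with $X$ fixed gives $\langle R_s,\varphi\Phi^s\rangle=O(e^{b|s|})$ for $\operatorname{Re}s\geqslant0$ and some $b$. Hence $F$ has order at most one. The Phragmén–Lindelöf theorem in each quadrant, followed by Liouville's theorem, proves the lemma. ∎

Choose $\varphi$ so that $w(s)=\langle R_s,\varphi\Phi^s\rangle$ is not identically zero. Since $\psi$ is arbitrary, condition (b) implies

$$w(s)J_s(A)=\Phi(A)^sP_A(s),\qquad s>0,\ A\in C,\tag{3.5}$$

where the $P_A$ are polynomials of bounded degree.

**THEOREM 3.1.** *Suppose that* (3.5) *holds for some function $w\not\equiv0$ and polynomials $P_A$ of bounded degree. Then $\Phi$ and $\Psi$ are rational, and the irreducible factors $f_i$ of the numerator and denominator of $\Phi$ have no zeros in $L+iC$. Moreover,* (b) *holds.*

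*Proof.* Let $d$ be the largest degree of the $P_A$, and let $a(A)$ be the coefficient of $s^d$. The function

$$\Delta_s=\det\big[w(s+i+j)J_{s+i+j}\big]_{i,j=0}^d$$

is holomorphic on $C+iL$. Taking differences of rows and columns shows that on $C$

$$\Delta_s=\pm(d!\,a)^{d+1}\Phi^{(d+1)(s+d)}.$$

Thus every positive power of $\Phi$ is a quotient $\Delta_s/\Delta_1$ and extends meromorphically to $C+iL$. A meromorphic function with meromorphic roots of all orders has no zeros or poles. So $\Phi$, $1/\Phi$, and $\Psi$ are holomorphic on $C+iL$.

The map $G$ sends $K+iL$ into $C+iL$, because $\operatorname{Re}Z^{-1}=Z^{-1}(\operatorname{Re}Z)\bar Z^{-1}$. Therefore $\Psi_+(A)=-i\Psi(-iA)$ is holomorphic on $L+iC$, and $\Psi_+\circ G$ is the identity on $L-iK$. If $D\in L$ is invertible and $h(D)\neq0$, then $\Psi_+$ agrees near $G(D)$ with the local inverse of $G$ at $D$. In particular,

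$$D\text{ is the boundary value of }\Psi_+\text{ at }G(D).\tag{3.6}$$

Fix $A\in L$ and $V\in C$, and put $x(t)=\Psi_+(A+tV)$ for $\operatorname{Im}t>0$. This function is algebraic, and its boundary values are real for large real $t$.

Suppose that it has a real branch point, and let $t_0$ be the largest one. Write $x(t)=\xi((t-t_0)^{1/l})$ with $l>1$ minimal. The Laurent series $\xi$ has real coefficients. For small $\sigma>0$ we may apply (3.6) to $D=\xi(-\sigma)$. This gives $\xi(-\sigma)=\xi(\sigma)$ if $l$ is even, and $\xi(-\sigma)=\xi(e^{i\pi/l}\sigma)$ if $l$ is odd. In both cases $\xi$ is invariant under a nontrivial $l$th root of unity, contrary to minimality.

So there is no real branch point, and by reflection $x$ is rational. By Bertini's theorem [13, Theorem 3.3.1], the preimage under $G$ of a generic complex line is irreducible. We have found a rational section of $G$ over a Zariski dense set of lines. Hence $G$ is birational, and $\Psi$ and $\Phi$ are rational. The assertion about the $f_i$ follows by homogeneity.

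Finally, let $I\in L$ and suppose that $D$ violates (b). Then $G(I+tD)\to\mathscr P(Q)\in C$ as $t\to\infty$. The rational identity $\Psi\circ G=\mathrm{id}$ and continuity give $I+tD\to\Psi(\mathscr P(Q))$, which is absurd. ∎

By Laplace's method, $(J_s(A)/J_s(A'))^{1/s}\to\Phi(A)/\Phi(A')$ as $s\to\infty$. So under (c), $\Phi_1$ is proportional to $\Phi$. Theorem 3.1 therefore shows that (c) implies (b).

## 4. EXACTNESS

In this section we assume (b). We must show that, up to a factor independent of $s$, the polynomial $P_A$ in (3.5) does not depend on $A$.

The induction requires a *weight*, by which we mean a polynomial $q$ on $L$ that is positive on $K$ and divides $\det^e$ for some integer $e\geqslant0$. For $X\in K$ put

$$u(X,s)=\Big(\frac s{2\pi}\Big)^{m/2}\Big(\frac{h(X)}{q(X)}\Big)^{1/2}\int_Kq(Y)^{1/2}\big[\det(X^{-1}Y)\,e^{\,n-\operatorname{tr}X^{-1}Y}\big]^s\,dY.$$

Laplace's method gives

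$$u(X,s)\sim1+\sum_{k\geqslant1}a_k(X)s^{-k}.$$

Each $a_k$ is a universal polynomial in $H_X^{-1}$ and the derivatives of $\log\det$ and $\log q$ at $X$. Thus $a_k$ is rational, homogeneous of degree zero, and regular at invertible $X$ with $h(X)\ne0$. It is unchanged when a congruence is applied to $L$, $q$, and $X$.

Furthermore, *$a_k$ is bounded on $K$*. Indeed, we may take $X=I$. Then $H_X$ is the Euclidean form, and $q(I+tY)/q(I)$ is a product of factors $1+t\lambda$ with $\lambda$ an eigenvalue of $Y$. So all the derivatives involved are bounded independently of $L$.

**LEMMA 4.1.** *Let $E$ be a pivot. If $a_1,\dots,a_{k-1}$ are constant, then $a_k(X+tE)=a_k(X)$ identically.*

*Proof.* Take a generic $X\in K$ and normalize as in (2.3). At $X_\kappa=\operatorname{diag}(\kappa^{-1}I_r,I)$ the form $H$ is

$$\kappa^2\|Y_{11}\|^2+2\kappa\|Y_{12}\|^2+\|Y_{22}\|^2.$$

We have $L=\mathbb RE\oplus\{Y_{11}=0\}$. On the second summand this is a linear pencil, positive definite at $\kappa=1$. Hence every nonzero root of $h(X_\kappa)$ is real, and its multiplicity equals the corank $d$ of $H$ there.

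The rational function $a_k(X_\kappa)$ is bounded for $\kappa>0$. To show that it is constant, it suffices to prove that $a_k$ is regular at the matrix $X_0$ corresponding to such a root.

Since $X$ is generic, $X_0$ is a generic real point of an irreducible component $\mathscr D$ of $\{h=0\}$, and the line crosses $\mathscr D$ transversally. So $h$ vanishes to order $d$ along $\mathscr D$. Let $\mathscr Z$ be the closure of $G(\mathscr D)$. We may assume that $\mathscr Z$ is smooth at $A_0=G(X_0)$, that $G:\mathscr D\to\mathscr Z$ is a submersion at $X_0$, and that each $f_i$ has constant multiplicity $\mu_i$ along $\mathscr Z$ near $A_0$.

*Step 1: the local form of $G$.* Some $f_i$ vanishes on $\mathscr Z$. Otherwise $\Psi$ would be regular at $A_0$ by (1.3), and $h(X_0)$ would be nonzero. As $f_i$ has no zeros in $L+iC$, the tangent space $T$ of $\mathscr Z$ at $A_0$ does not meet $C$. On the other hand, for every real invertible $X'\in L$,

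$$-dG_{X'}(Y)=\mathscr P(X'^{-1}YX'^{-1})\in C\qquad(Y\in K).\tag{4.1}$$

Therefore $dG_{X_0}$ has rank $\dim\mathscr Z+1$, and $\mathscr Z$ has codimension $d+1$.

It follows that the ideal of $\mathscr Z$ pulls back, near $X_0$, to the ideal of $\mathscr D$. So $G$ lifts to the blowup along $\mathscr Z$. The Jacobian of the blowdown and that of $G$ both vanish to order $d$. Hence the lift is a local isomorphism at $X_0$.

*Step 2: $C+T$ is a half-space.* By Step 1, the rational map $\Psi$ is a local isomorphism on the blowup, with invertible value, at one point of the projective fiber over $A_0$. It therefore has these properties at a generic real point $[\delta]$ of that fiber, where $\delta\in L/T$.

At the corresponding real matrix $X'$, the image of $dG_{X'}$ is $T+\mathbb R\delta$. By (4.1), one of $\pm\delta$ lies in $C+T$. Since $C+T$ is an open convex cone not containing $0$, it is an open half-space.

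The same argument applies at all nearby real points $A(z)$ of $\mathscr Z$, where $z$ is a local parameter with $A(0)=A_0$. Fix $V\in C$, and write the half-space at $A(z)$ as $\{\ell_z>0\}$, with $\ell_z(V)=1$.

*Step 3: the local form of the $f_i$.* By Hurwitz's theorem, the lowest homogeneous term of $f_i$ at $A(z)$ has no zeros in $L+iC$, and hence none in $C$. It is invariant under translations tangent to $\mathscr Z$. So it has no real zeros with $\ell_z\neq0$.

Let $\ell_z(\delta)=0$. The roots $\epsilon$ of $f_i(A(z)+\epsilon V+t\delta)$ are real for real $t$. Their Puiseux series therefore contain no fractional powers. Exactly $\mu_i$ of these roots vanish at $t=0$, and by the preceding paragraph their first derivatives vanish too. So they are $O(t^2)$. In particular, the lowest term of $f_i$ is a nonzero multiple of $\ell_z^{\mu_i}$, and $\ell_z$ is analytic in $z$.

Use coordinates

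$$A=A(z)+\epsilon V+\sum_{a=1}^d\delta_aV_a(z),\qquad\ell_z(V_a(z))=0.$$

We have shown that $f_i$ contains only monomials $\epsilon^b\delta^\beta$ with $2b+|\beta|\geqslant2\mu_i$. After the substitution

$$\epsilon=t^2,\qquad\delta=t\eta,$$

$f_i$ becomes $t^{2\mu_i}$ times an *even unit*. By this we mean a nonvanishing analytic function of $(z,t,\eta)$ near $0$ that is invariant under $(t,\eta)\mapsto(-t,-\eta)$.

By Step 1, the functions $z$, $\epsilon$, and $y=\delta/\epsilon$, composed with $G$, are coordinates near $X_0$. In them $\eta=ty$, so $f_i\circ G$ has order $\mu_i$ along $\mathscr D$.

Off the zeros of the $f_i$, the map $\Psi$ is regular, $\det\Psi\ne0$, and $G\circ\Psi=\mathrm{id}$. Hence $q\circ\Psi$ and $h\circ\Psi$, like $\Phi$, are constant multiples of products of powers of the $f_i$. Put $v=|q/h|^{1/2}\circ\Psi$. Comparing orders along $\mathscr D$, we find for $t>0$ that

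$$\Phi\text{ and }t^dv\text{ are even units.}\tag{4.2}$$

In particular,

$$\log|\Phi|=\phi_0(z)+\epsilon\,[\phi_1(z)+\phi_2(z)^Ty+y^TW(z)y]+O(\epsilon^2)$$

with $W$ symmetric. At $\epsilon=0$ its derivatives with respect to $z,\epsilon,\delta$ are $\phi_0'$, $\phi_1-y^TWy$, and $\phi_2+2Wy$. By (1.3), these and $z$ determine the point of $\mathscr D$. Since $(z,y)$ are coordinates on $\mathscr D$, the matrix $W$ is nonsingular.

*Step 4: the inverse transform.* Let $X\in L$ be invertible with $h(X)\ne0$. Apply stationary phase [11, Section 7.7] at $A=G(X)$ to

$$\int v(A)\exp\{s[\log|\Phi(A)|+\langle A,X\rangle]\}\,dA,\tag{4.3}$$

with $s$ imaginary and a cutoff around the critical point. Dividing by the leading term gives a series $1+\sum b_j(X)s^{-j}$ with rational coefficients $b_j$.

For imaginary $s$ and amplitudes cut off in $K$, the expansion defining the $a_j$ is that of a Fourier transform. It sends the amplitude $q^{1/2}$ to $v\,(1+\sum a_js^{-j})$. The expansion in (4.3) is that of the inverse transform. Since $a_1,\dots,a_{k-1}$ are constant, Fourier inversion gives

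$$a_k+a_{k-1}b_1+\dots+a_1b_{k-1}+b_k=0.$$

It remains to prove that every $b_j$ is regular at $X_0$.

Let $X$ be close to $X_0$ with $\epsilon>0$, and use $(z,\epsilon,\eta)$ as variables in (4.3). The Jacobian is $t^d$ times an even unit. By (4.2), the new amplitude is an even unit, and the phase is analytic and even in $(t,\eta)$.

Integrate first with respect to $\eta$. At $t=0$ the point $\eta=0$ is critical, with nonsingular Hessian $2W$. The resulting phase and amplitude coefficients are therefore analytic in $(z,t,X)$. They are even in $t$, and so are analytic in $(z,\epsilon,X)$. The leading amplitude is nonzero.

Now integrate with respect to $(z,\epsilon)$. The critical point is analytic in $X$. The leading coefficient of (4.3) has modulus $|q(X)|^{1/2}$, up to a constant, and so remains bounded as $X\to X_0$. Hence the Hessian of the remaining phase is nonsingular at $X_0$. All the $b_j$ are consequently analytic there. ∎

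Let $E$ be a pivot of rank $r$, and let $X\in L$ be invertible with $EX^{-1}E\neq0$. Put

$$U(X)=\operatorname{range}(X^{-1}E),\qquad L(X)=\{Y\in L:YU(X)=0\}.$$

Then $U(X)$ is complementary to $\ker E$, and $X\in\mathbb RE+L(X)$.

**LEMMA 4.2.** *For generic $X\in L$, of any signature, $L(X)$ contains a nonnegative definite matrix of rank $n-r$.*

*Proof.* Fix $A\in C$, and put $V=\mathscr P(X^{-1}EX^{-1})\in\bar C$. Since $\langle A+tV,\Psi(A+tV)\rangle=n$, the rational function $\Psi(A+tV)$ is bounded for $t\geqslant0$. Hence it equals $P+O(1/t)$, where $P\in\bar K$ and $\langle V,P\rangle=0$. Thus $P\in L(X)$, and

$$\Phi(A+tV)=O(t^{-\operatorname{corank}P}).$$

By (1.3), $\Phi$ is homogeneous and decreasing for the order defined by $C$. So its order of decay along $A+tV$ does not depend on $A\in C$. For $X\in K$ this order is $r$, as one sees by taking $A=G(X)$ and using (2.3). By rationality the order is $r$ for generic $X$. Therefore $\operatorname{corank}P\leqslant r$, and equality holds because $P\in L(X)$. ∎

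Put

$$\Theta(t,l)=(2\pi)^{-1/2}\,\Gamma(t+1+l/2)\,e^tt^{-t-(l+1)/2},$$

so that $\Theta(t,l)\to1$ as $t\to\infty$.

**THEOREM 4.1.** *Assume* (b), *and let $q$ be a weight dividing $\det^e$. Then the coefficients $a_k$ are constant, and $u(X,s)$ has the same asymptotic expansion as $\prod_j\Theta(n_js,m_j)$, for integers $n_j\geqslant1$ and $m_j$ with*

$$\sum n_j=n,\qquad\sum(1+m_j)=m+\deg q,\qquad0\leqslant m_j\leqslant n_j(e+n_1+\dots+n_{j-1}).\tag{4.4}$$

*Proof.* Let $E$ be a pivot of rank $r$, and let $L'$ be the space of restrictions to $\ker E$ of the quadratic forms in $L$. We use induction on $n$ and, for fixed $n$, on $\dim L'$. If $r=n$, then $L=\mathbb RE$ and $u=\Theta(ns,\deg q)$. So assume $r<n$.

Restriction embeds $L(X)$ in $L'$. In the normalization (2.3), write $L(I)=\{\operatorname{diag}(0,Y):Y\in L_2\}$ and $\mathscr B=\{Y_{12}:Y\in L\}$. For some linear map $\lambda$,

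$$L=\left\{\begin{bmatrix}xI_r&B\\B^T&Y+\lambda(B)\end{bmatrix}:x\in\mathbb R,\ B\in\mathscr B,\ Y\in L_2\right\}.\tag{4.5}$$

*Case 1: $\dim L(X)=\dim L'$ for all $X\in K$.* Normalize at any point of $K$. Then $L_2=L'$, and we may take $\lambda=0$. The space $L'$ inherits (b).

For $B\in\mathscr B$, let $X$ have blocks $xI_r,B,I$, with $x$ large. The element of $L(X)$ with lower block $Y$ has off-diagonal block $BY$. Hence $\mathscr BY\subset\mathscr B$ for all $Y\in L'$. The determinant $q_2(Y)$ of the operator $B\mapsto BY$ on $\mathscr B$ has degree $\dim\mathscr B$ and divides $(\det Y)^r$.

The pivot condition gives $xI_r-BY^{-1}B^T=\xi I_r$ for a scalar $\xi$, so $\det X=\xi^r\det Y$. Regarding $q$ as a polynomial in $x$, we obtain $q=\xi^{m_1}q_1(Y)$, where $m_1\leqslant er$ and $q_1$ divides $(\det Y)^e$. Also,

$$\operatorname{tr}X=r\xi+\operatorname{tr}BY^{-1}B^T+\operatorname{tr}Y.$$

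In $u(I,s)$ the integral over $\xi$ is a gamma integral. The integral over $B$ is Gaussian and contributes $q_2(Y)^{1/2}$. Thus

$$u_{L,q}(I,s)=\Theta(rs,m_1)\,u_{L',q_1q_2}(I,s).$$

By induction the expansion has the required form at each point of $K$, with $n_1=r$. There are only countably many such expansions, and the $a_k$ are continuous on the connected set $K$. So they are constant.

*Case 2: $\dim L(X)<\dim L'$ for some $X\in K$.* The inequality then holds for generic $X\in L$. Suppose that $a_1,\dots,a_{k-1}$ are constant. Take a generic $X\in L$, not necessarily definite, and take $P$ from Lemma 4.2. After a congruence, $E=\operatorname{diag}(I_r,0)$ and $P=\operatorname{diag}(0,I)$. Then $L(X)=L(I)$, and (4.5) holds.

Congruence by $\operatorname{diag}(\kappa^{1/2}I_r,I)$ replaces $\lambda$ by $\kappa^{-1/2}\lambda$. As $\kappa\to\infty$, the transformed spaces converge to the space $L_0$ given by (4.5) with $\lambda=0$. This space satisfies (b) by Lemma 2.2, and $E$ is a pivot in it. The transformed weights and their cofactors in $\det^e$, normalized at $I$, are bounded. So along a subsequence the weights converge to a weight $q_0$ on $L_0$ of the same degree, dividing $\det^e$.

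By Lemma 4.1, for positive definite $Y\in L_2$ and $x>0$,

$$a_k\big(\operatorname{diag}(xI_r,Y)\big)=\lim_{\kappa\to\infty}a_k\big(\operatorname{diag}(\kappa^{-1}I_r,Y)\big)=a_k^{L_0,q_0}\big(\operatorname{diag}(I_r,Y)\big).\tag{4.6}$$

The right side is constant by induction, since $\dim L_2<\dim L'$. So the rational function $a_k$ is constant on the space $\mathbb RE+L(X)$, which contains $X$ and meets $K$.

Thus every generic real value of $a_k$ is also taken on $K$, where $a_k$ is bounded. Consequently $a_k\circ\Psi$ is bounded at generic real points. Its denominator divides a product of the $f_i$. If the denominator were nonconstant, it would produce a real pole on a generic real line with direction in $C$. Therefore $a_k\circ\Psi$ is a polynomial of degree zero.

This proves that all $a_k$ are constant. By (4.6), the expansion is that of $(L_0,q_0)$. ∎

*Proof of* (1.1). Take $q=1$. For $X=\Psi(A)$,

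$$u(X,s)=(2\pi)^{-m/2}s^{-ns-m/2}e^{ns}\,\frac{J_s(A)}{\Phi(A)^sg(A)}.\tag{4.7}$$

By (3.5), $u(X,s)/u(X',s)$ is rational in $s$. By Theorem 4.1 its asymptotic expansion is $1$, so it equals $1$. Hence $J_s=\gamma(s)\Phi^sg$ for some function $\gamma$.

The differential operator with symbol $\det(-X)$ sends $J_s$ to $J_{s+1}$. It follows that $\gamma(s+1)/\gamma(s)$ is a polynomial. Put $\theta(s)=u(X,s)/\prod_j\Theta(n_js,m_j)$. Then $\theta(s+1)/\theta(s)$ is rational and has expansion $1$. So $\theta$ is periodic, and since it tends to $1$, it equals $1$. Now (4.7) gives (1.1), and in particular (c). ∎

## 5. APPLICATIONS

We first evaluate the dual integral.

**THEOREM 5.1.** *Assume* (b). *There is a constant $c_0>0$ such that, for $X\in K$ and $\alpha>\max_jm_j/(2n_j)$,*

$$\int_C\Phi(A)^{-\alpha}g(A)e^{-\langle A,X\rangle}dA=c_0\prod_j\frac{\Gamma(n_j\alpha-m_j/2)}{n_j^{\,n_j\alpha}}\,(\det X)^{-\alpha}.\tag{5.1}$$

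*Proof.* By (3.3) and (1.1), the distribution $\Phi^\alpha g^{-1}R_\alpha$ is constant on $C$ for $\alpha<0$. By analyticity it is a constant $\rho(\alpha)$ for every $\alpha$. Here $\rho$ is entire and not identically zero, and $\rho(-s)=c(s)\gamma(s)$.

Put $\rho_0(\alpha)=\prod_jn_j^{\,n_j\alpha}/\Gamma(n_j\alpha-m_j/2)$. The product $\gamma\rho_0$ is a polynomial, and so is $\gamma\rho$ by Lemma 3.2. Both $c(s)$ and $\rho_0(-s)/\gamma(s)$ have period $2$, the latter by the reflection formula. So $\rho/\rho_0$ is rational and periodic, hence constant.

For large $\alpha$, $R_\alpha$ is continuous and supported in $\bar C$, and (5.1) follows. The left side is a Laplace transform in $\alpha$ of a positive measure. By Landau's theorem, a finite endpoint of its interval of convergence is a singular point. This gives the stated range. ∎

*Completion of the proof of Theorem 1.1.* Let $Z$ be the $n\times N$ data matrix, and put $\alpha=N/2$ and $A=\mathscr P(ZZ^T/2)$. Then $A\in C$ almost surely, and $\hat X=\alpha\Psi(A)$. The law of $A$ is

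$$(\det X)^\alpha e^{-\langle A,X\rangle}R_\alpha(dA),$$

as its Laplace transform shows.

Assume (b). By (4.4) we have $m_j<n_jN$. Theorem 5.1 identifies $R_\alpha$ and gives, for $t\geqslant0$,

$$\mathbb E\Big(\frac{\det X}{\det\hat X}\Big)^t=\prod_j\frac{\Gamma(n_j\alpha-m_j/2+n_jt)}{\Gamma(n_j\alpha-m_j/2)\,(n_j\alpha)^{n_jt}}.$$

This is the Mellin transform of the right side of (1.2). So (1.2) and (d) hold.

Conversely, assume (d). The moments above are finite by the arithmetic-geometric mean inequality, and they do not depend on $X$. By uniqueness of Laplace transforms, $\Phi^{-t}R_\alpha$ is a positive multiple of $R_{\alpha+t}$ on $C$. Taking $t$ arbitrarily large shows that $R_\alpha$ is smooth on $C$.

Suppose that $D$ violates (b). We use a localization argument as in [3]. Choose a test function $\varphi\geqslant0$ on $C$ that is positive at $\mathscr P(Q)$. By smoothness, $\mathbb E[\varphi(A)e^{it\langle D,A\rangle}]$ decreases faster than any power of $t$.

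As an integral over $Z$, however, this expectation has a smooth, compactly supported, nonnegative amplitude and the quadratic phase $\operatorname{tr}Z^TDZ/2$. The amplitude has positive integral over the null space $\{DZ=0\}$, since $N\geqslant n$ allows $ZZ^T=2Q$. Stationary phase gives a nonzero leading term of order $t^{-N\operatorname{rank}D/2}$. This contradiction proves (b). ∎

As a first example, take the pattern spaces $\Omega(\tau)$ of [15], with $\tau$ containing the diagonal. For these, (a)–(d) hold iff the graph of $\tau$ is chordal.

Indeed, in a chordal graph the subgraph induced by the nonzero rows of $D$ has a simplicial vertex [6]. The corresponding column $z$ of $D$ is supported on a clique, so $E=zz^T$ satisfies (b).

If instead there is an induced cycle of length $l\geqslant4$, let $D$ be its adjacency matrix minus $2\cos(2\pi/l)I_l$, padded with zeros. This matrix is indefinite. Its two trigonometric null vectors determine each row up to a factor. By symmetry, every matrix of $\Omega(\tau)$ vanishing on $\ker D$ is a multiple of $D$, so (b) fails.

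As a second example, let $L$ be the seven-dimensional space of real quadratic forms

$$z^*Wz+2t\operatorname{Re}(b^Tz)+xt^2,\qquad(z,t)\in\mathbb C^2\oplus\mathbb R,$$

where $W$ is Hermitian, $b\in\mathbb R^2$, and $x\in\mathbb R$.

To verify (b), let $D\neq0$. If $\ker D\subset\{t=0\}$, take $E=t^2$. Otherwise $D=(z-ty)^*W(z-ty)$ for some $y\in\mathbb C^2$. If $W$ has rank one, then $D$ is semidefinite. If $W$ has rank two, take $E=|v^*z|^2$ with $v\neq0$ and $v^*y=0$.

The proof of Theorem 4.1 computes the constants. Use the pivot $t^2$ and $y=(1,i)^T$. Then $L_2=\{W:Wy\in\mathbb R^2\}$ is two-dimensional and contains a positive definite matrix, so it is congruent to the diagonal Hermitian matrices. Also $\dim\mathscr B=4$. Applying Case 1 to $L_0$ gives

$$(n_j,m_j)=(1,0),\ (2,2),\ (2,2).$$

REMARK 5.1. For a chordal pattern, the first column of a Cholesky factorization supplies a nonzero $\Pi\geqslant0$ such that $X\Pi X\in L$ for all $X\in L$. The second example has no such $\Pi$. Taking $W=0$ and $x=0$ forces the last row of $\Pi$ to vanish. Taking $W=I$ and $b=0$ then forces the remaining block $\Pi_1$ to be Hermitian. Finally, $W\Pi_1b\in\mathbb R^2$ for all $W$ and $b$ forces $\Pi_1=0$. Thus (1.1) and (1.2) can hold even when no such first elimination step exists.
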